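\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lst}{\le_{\mathrm{st}}}

\begin{document}

\title{A Square-Root Law for Memoryless Collision-Free Channel Access with Channel Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N\le B$ stations that share $B$ slots per round. A station keeps its slot after a success. After a failure it draws its next slot from a common irreducible transition matrix, and it remembers nothing else. For channel error probability $\epsilon$, we determine the smallest long-run failure rate over all such matrices within a factor of two, for all $N$, $B$ and $\epsilon$. Whatever the matrix, a fraction of at least $(\sqrt\epsilon-1/(2B))/(1+\sqrt\epsilon)$ of the slots is wasted. At full load, a simple matrix wastes at most $\sqrt{2\epsilon}+O(\epsilon)$, and one bit of memory brings the waste arbitrarily close to $\epsilon$. For an error-free channel at full load with a uniform start, we also show that matrices whose diagonal is bounded away from zero incur $\Omega(B^2)$ expected failures before convergence. This is tight up to a logarithmic factor.
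\end{abstract}

\begin{IEEEkeywords}
Medium access control, decentralized constraint satisfaction, channel errors, lower bounds
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{ireless} stations can build a collision-free schedule without exchanging messages. It is enough that successful stations reuse their slots and that unsuccessful ones try elsewhere \cite{lbeb}. This rule is a special case of the decentralized solver for Constraint Satisfaction Problems (CSPs) in \cite{duffy}. Barcelo \emph{et al.} \cite{source} computed its transition probabilities when the new slot is uniform. From these they obtained the expected convergence time and, when the channel introduces errors, the mean number of successes per round.

Errors are harmful because a station cannot tell them from collisions. It may abandon a good slot and displace another station, which then displaces a third. Known remedies add memory. L-MAC maintains a probability vector over the slots \cite{fang}, CSMA/E2CA tolerates one failure after a success \cite{e2ca}, and the protocol recently analyzed in \cite{dester} makes reservations permanent. Memory is also studied in \cite{park}, in a model where stations decide in each slot whether to transmit. We are not aware of a result showing that memory is \emph{necessary} in the model of \cite{source}. A better choice of the backoff distribution might conceivably do as well.

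In this work we show that it cannot. We allow the uniform choice to be replaced by any irreducible transition matrix, which may be tuned to $N$, $B$ and $\epsilon$.

The first contribution concerns channel errors. For $N\le B$, every such solver has at least $F_*$ failures per round in the long run, where $F_*$ is the positive root of
\begin{equation}\label{eq:Fstar}
(1-\epsilon)F_*(F_*+B-N+1)=\epsilon B(N-F_*).
\end{equation}
A lazy version of the solver in \cite{source} comes within a factor of two of this bound. In a large, fully loaded network with small $\epsilon$, the unavoidable loss is therefore of order $\sqrt\epsilon$, whereas a fixed schedule loses only $\epsilon$. For doubly stochastic matrices whose diagonal tends to one, we find the exact limit of the best throughput in such a network. It is the root $\theta\in(0,1)$ of $\theta e^{1-\theta}=1-\epsilon$.

The second contribution concerns convergence from a uniform start, with $N=B$ and no errors. If a failed station keeps its slot with probability at least $\gamma$, the expected number of failures is at least $\gamma^2B^2/8$. The lazy solver needs at most $8B^2\ln B$.

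Our tools come from two areas. Without errors, the solver is a version of Manna's sandpile \cite{manna}, and we use the stack representation and least action principle of that literature \cite{df,rs}. Our reference chain is a product-form network with batch departures, of the type found in \cite{walrand,henderson}. Monotone comparison of closed queueing networks is also classical \cite{sy}. However, the solver itself is not monotone, since a single arrival can expel two stations. The new step is to find a product-form network that never gets ahead of the solver, whatever the matrix.

\section{System Model and the Class of Solvers}

As in \cite{source}, each of $N$ stations transmits once per round, in one of $B\ge2$ slots. The CSP asks for the slots to be distinct. We assume $1\le N\le B$ and write $D=B-N$. Stations that share a slot all fail. A station that is alone fails with probability $\epsilon$, independently of everything else. Unless stated otherwise, $0<\epsilon<1$.

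\subsection{Memoryless Solvers}

A \emph{memoryless solver} is specified by an irreducible $B\times B$ stochastic matrix $P$. A station that succeeds keeps its slot. A station that fails in slot $x$ independently chooses slot $y$ with probability $P(x,y)$. Irreducibility excludes rules such as $P=I$, which could simply preserve a schedule supplied in advance. We denote the stationary distribution of $P$ by $\pi$.

The solver in \cite{source} is $P=U$, the matrix with all entries $1/B$. A fixed backoff distribution corresponds to a circulant, and hence doubly stochastic, matrix. The \emph{lazy solver} is
\[
P_p=(1-p)I+pU,\qquad 0<p\le1.
\]

The \emph{failure rate} $F(P)$ is the limit, as $T\to\infty$, of the expected number of failures in the first $T$ rounds divided by $T$. It exists because the system is a finite Markov chain. Our bounds on $F(P)$ hold for every initial assignment.

\subsection{Retaining and Releasing Stations}\label{sec:release}

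Choose $p\in(0,1]$ such that $P(x,x)\ge1-p$ for all $x$. The choice $p=1$ is always available. Then $P=(1-p)I+pJ$, where $J$ is stochastic, irreducible and has stationary distribution $\pi$.

We say that a failed station is \emph{released} with probability $p$, in which case it takes a step of $J$. All other stations are \emph{retained}. If $R_k$ is the number retained by a slot that holds $k$ stations, then $R_0=0$ and
\[
R_1\sim\mathrm{Bin}(1,1-\epsilon p),\quad R_k\sim\mathrm{Bin}(k,1-p)\ \ (k\ge2).
\]
In each round, the expected number of releases is $p$ times the expected number of failures.

We attach to each slot $x$ a stack of independent destinations $\xi_{x,1},\xi_{x,2},\dots$ with law $J(x,\cdot)$. The $i$th station released from $x$ goes to $\xi_{x,i}$. Suppose that each slot $y$ has made $u_y$ releases, and define
\[
\Lambda_x(u)=\eta_x(0)+\#\{(y,i):i\le u_y,\ \xi_{y,i}=x\},
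\]
where $\eta_x(0)$ is the initial occupancy of $x$. The current occupancy is then $\eta_x=\Lambda_x(u)-u_x$. Note that $\Lambda_x$ is nondecreasing in $u$.

\section{The Markov Chain in the Presence of Errors}

We compare the solver with a \emph{reference chain}. It also routes released stations by $J$, but it has a different retention law. With $0^0=1$, let
\begin{gather*}
v_0=\frac{\epsilon}{1-\epsilon p},\qquad v_r=\frac{(1-p)^{r-1}}{r!}\quad(r\ge1),\\
c_k=\sum_{r=0}^k v_r\frac{p^{k-r}}{(k-r)!}.
\end{gather*}
In the reference chain, a slot with $k$ stations retains a uniformly chosen subset of size $R'_k$, where
\[
\Pr\{R'_k=r\}=\frac{v_r\,p^{k-r}}{c_k\,(k-r)!},\qquad 0\le r\le k.
\]

\subsection{Coupling the Two Chains}

We need three stochastic inequalities. Each uses the standard fact that a monotone likelihood ratio implies stochastic order.

\emph{(i) $R_k\lst R'_k$.} The laws agree for $k=0$. They also agree for $k=1$, because $v_0p/(v_0p+1)=\epsilon p$. Let $k\ge2$. If $p=1$, then $R_k=0$. If $p<1$, the ratio $\Pr\{R'_k=r\}/\Pr\{R_k=r\}$ is proportional to $v_0$ at $r=0$ and to $1/(1-p)$ at $r\ge1$. It is nondecreasing, since $v_0\le1/(1-p)$.

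\emph{(ii) $R'_k\lst R'_{k+1}$.} On the support of $R'_k$, the likelihood ratio is proportional to $1/(k+1-r)$, which increases with $r$. Any remaining mass of $R'_{k+1}$ lies at $k+1$.

\emph{(iii) $R'_{k+1}\lst R'_k+1$.} If $p=1$, then $R'_{k+1}\le1$. If $p<1$, the ratio $\Pr\{R'_{k+1}=r+1\}/\Pr\{R'_k=r\}$ is proportional to $v_{r+1}/v_r$. This equals $(1-\epsilon p)/\epsilon\ge1-p$ at $r=0$ and $(1-p)/(r+1)$ at $r\ge1$, so it is nonincreasing. The remaining mass of $R'_{k+1}$ lies at $0$.

Together, these give
\begin{equation}\label{eq:order}
R_k\lst R'_{k'}+\max\{0,k-k'\}\quad\text{for all }k,k'\ge0.
\end{equation}

Now start both chains from the same assignment and give them the same stacks. For each slot and round, generate the two retained numbers $R$ and $R'$ by applying their quantile functions to a common, fresh uniform variable. Each chain reads each stack entry at most once, so each has the correct law.

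Let $u$ and $u'$ be the cumulative release counts of the solver and the reference chain. We claim that $u\ge u'$ in every coordinate at all times. Suppose this holds before a round, and let slot $x$ hold $k$ and $k'$ stations in the two chains. The difference $d=\Lambda_x(u)-\Lambda_x(u')$ satisfies
\[
d\ge0,\qquad d=k-k'+u_x-u'_x\ge k-k'.
\]
By \eqref{eq:order}, $R-R'\le d$. The counts at $x$ after the round are $\Lambda_x(u)-R$ and $\Lambda_x(u')-R'$, so the first is again at least the second. The claim follows by induction.

\subsection{Calculating the Stationary Distribution}

On occupancy vectors with $N$ stations, consider the law
\begin{equation}\label{eq:product}
m(\eta)=\frac1{Z_N}\prod_x c_{\eta_x}\pi_x^{\eta_x},
\end{equation}
where $Z_N$ is the normalizing constant. If the reference chain starts from $m$, the vectors $r$ and $j$ of retained and released stations have joint law
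\begin{equation}\label{eq:split}
\frac1{Z_N}\prod_x v_{r_x}\pi_x^{r_x}\frac{(p\pi_x)^{j_x}}{j_x!}.
\end{equation}
Given $r$, the vector $j$ is multinomial with cell probabilities $\pi$. Independent steps of $J$ preserve this law. Thus \eqref{eq:split} still holds after routing, and summing over $r+j=\eta$ returns \eqref{eq:product}. Hence $m$ is stationary.

It is the only stationary distribution. In any round, it is possible to release all stations, or all except any given one. By holding back one station at a time, we can bring all stations into the same cyclic class of $J$. By then releasing all of them for enough rounds, we can bring them all to slot 1. This state is therefore accessible from every state.

Write $T_s=\sum_{|r|=s}\prod_xv_{r_x}\pi_x^{r_x}$, where $|r|$ is the sum of the coordinates. By \eqref{eq:split}, the number $f$ of releases in a stationary round has law
\begin{equation}\label{eq:q}
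q_f=\frac{p^f\,T_{N-f}}{f!\,Z_N},\qquad 0\le f\le N.
\end{equation}
Since $Z_n=\sum_{f\le n} p^fT_{n-f}/f!$ for every $n$, its mean is $pZ_{N-1}/Z_N$. The solver's long-run release rate is $pF(P)$, so the coupling yields
\begin{equation}\label{eq:master}
F(P)\ge Z_{N-1}/Z_N .
\end{equation}

\subsection{Bounding the Failure Rate of Every Solver}

Take $p=1$, so that no restriction is placed on $P$. Then $v_0=\epsilon/(1-\epsilon)$, $v_1=1$ and $v_r=0$ for $r\ge2$. Hence $T_s=v_0^{B-s}e_s(\pi)$, where $e_s$ is the $s$th elementary symmetric polynomial.

Newton's inequalities \cite{hlp} state that $e_s(\pi)/\binom Bs$ is log-concave in $s$. As $e_0=e_1=1$, they imply
\[
\frac{e_s(\pi)}{e_{s-1}(\pi)}\le\frac{B-s+1}{sB},\qquad 1\le s\le B.
\]
Putting $s=N-f$ and using \eqref{eq:q}, we obtain
\[
(f+1)q_{f+1}\ge v_0B\,\frac{N-f}{D+f+1}\,q_f,\qquad 0\le f<N.
\]
We sum over $f$ and apply Jensen's inequality to the convex function $(N-f)/(D+f+1)$. The mean $\bar f=Z_{N-1}/Z_N$ then satisfies
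\[
(1-\epsilon)\bar f(\bar f+D+1)\ge\epsilon B(N-\bar f).
\]
Therefore $F(P)\ge\bar f\ge F_*$, and $F(P)$ satisfies the same quadratic inequality.

Let $y=(D+F(P))/B$ be the long-run fraction of slots without a success. Since $F(P)\le By$, the inequality gives
\[
\Big(y+\frac1{2B}\Big)^2\ge y\Big(y+\frac1B\Big)\ge\epsilon(1-y)\ge\epsilon(1-y)^2 .
\]
Taking square roots completes the proof of our main result.

\begin{theorem}\label{th:lower}
Let $N\le B$ and $0<\epsilon<1$. Every memoryless solver has $F(P)\ge F_*$, with $F_*$ given by \eqref{eq:Fstar}. The long-run fraction of slots without a success is at least
\[
\frac{\sqrt\epsilon-1/(2B)}{1+\sqrt\epsilon}.
\]
\end{theorem}

The second bound does not depend on $N$. Leaving spare slots can reduce collisions, but it cannot remove the square-root loss in throughput.

\subsection{A Solver That Approaches the Bound}

Consider the lazy solver $P_p$. In a given round, let $H$ be the number of empty slots, $A$ the number of colliding stations and $s=N-A$. The expected number of failures in this round is $\varphi=A+\epsilon s$. At most $A/2$ slots hold a collision, so $H\ge D+A/2$.

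An empty slot becomes occupied with probability
\[
1-\Big(1-\frac pB\Big)^{A}\Big(1-\frac{\epsilon p}B\Big)^{s}
\ge1-e^{-p\varphi/B}\ge\Big(1-\frac p2\Big)\frac{p\varphi}B .
\]
A slot with one station becomes empty with probability at most $\epsilon p(1-1/B)$. A slot with a collision does so with probability at most $p^2$. The change $\Delta H$ over the round therefore satisfies
\begin{equation}\label{eq:drift}
\frac Bp\,\E[\Delta H\mid\eta]\le-\Big(1-\frac p2\Big)(\varphi H+\epsilon s)+\epsilon Bs+\frac{pBA}2 .
\end{equation}
This also holds when $\epsilon=0$.

In stationarity, write $a=\E A$ and $G=F(P_p)=a+\epsilon(N-a)$. We have $\varphi H+\epsilon s\ge(D+1)\varphi$, with equality when $A=0$ and by $H\ge D+1$ otherwise. Moreover, $\E[A\varphi]\ge aG$, since $\varphi$ increases with $A$. Averaging \eqref{eq:drift} gives
\begin{equation}\label{eq:upper}
\Big(1-\frac p2\Big)G\Big(D+\max\Big\{1,\frac a2\Big\}\Big)\le\epsilon B(N-a)+\frac{pBa}2 .
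\end{equation}

First let $N=B$ and $\alpha=a/B$. Using $G\ge a$ and $\alpha\le1$ in \eqref{eq:upper}, we get $\alpha^2\le2\epsilon+3p\alpha/2$. Hence $\alpha\le\sqrt{2\epsilon}+3p/2$, while $G/B\le\alpha+\epsilon$.

Next let $N\le B$ be arbitrary, and let $(G,a)$ be any limit point as $p\to0$. Since $N-G=(1-\epsilon)(N-a)$, \eqref{eq:upper} becomes
\begin{equation}\label{eq:limit}
G\big[(1-\epsilon)(D+\max\{1,a/2\})+\epsilon B\big]\le\epsilon BN .
\end{equation}
Use $2\max\{1,a/2\}\ge1+a/2$ and $(1-\epsilon)a=G-\epsilon N$. Twice the bracket is then at least $(1-\epsilon)(D+1+G/2)+\epsilon B$, so
\[
\frac G2\Big[(1-\epsilon)\Big(D+1+\frac G2\Big)+\epsilon B\Big]\le\epsilon BN .
\]
By \eqref{eq:Fstar}, this means that $G/2\le F_*$.

Finally, \eqref{eq:limit} gives $G\le\epsilon BN/((1-\epsilon)(D+1))$, and \eqref{eq:Fstar} gives $F_*\sim\epsilon BN/(D+1)$ as $\epsilon\to0$. We have proved the following.

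\begin{theorem}\label{th:upper}
Let $N\le B$ and $0<\epsilon<1$. Over all memoryless solvers,
\[
F_*\le\inf_PF(P)\le2F_* .
\]
For fixed $N$ and $B$, the infimum is asymptotic to $\epsilon BN/(B-N+1)$ as $\epsilon\to0$. For $N=B$ and every $p\in(0,1]$,
\[
F(P_p)/B\le\sqrt{2\epsilon}+\epsilon+3p/2 .
\]
\end{theorem}

The choice $p=\epsilon$ thus loses $\sqrt{2\epsilon}+O(\epsilon)$, uniformly in $B$. At full load, the two theorems differ by a factor of $\sqrt2+o(1)$ when $\epsilon\to0$ and $B\sqrt\epsilon\to\infty$.

\subsection{The Exact Limit for Solvers That Rarely Move}

The remaining gap closes when the diagonal of $P$ is close to one. Let $N=B$ and $p<1$, and let $P$ be doubly stochastic, so that $\pi$ is uniform. Then $Z_n$ is $B^{-n}$ times the coefficient of $z^n$ in $C(z)^B$, where
\[
C(z)=\sum_kc_kz^k=\frac{e^z-\kappa e^{pz}}{1-p},\qquad\kappa=\frac{1-\epsilon}{1-\epsilon p}.
\]
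We allow $p=0$ in these formulas. The function $zC'(z)/C(z)$ increases strictly from $0$ to $\infty$. It equals 1 at a unique $\zeta=\zeta(\epsilon,p)>0$, which is continuous in $p$ and satisfies
\begin{equation}\label{eq:zeta}
(1-\zeta)e^\zeta=\kappa(1-p\zeta)e^{p\zeta}.
\end{equation}

Let $Y$ be a sum of $B$ independent variables with law $c_k\zeta^k/C(\zeta)$. This law has mean one, finite variance and positive mass at every $k\ge0$. By the local central limit theorem, as $B\to\infty$,
\begin{equation}\label{eq:lclt}
\frac{Z_{B-1}}{BZ_B}=\zeta\,\frac{\Pr\{Y=B-1\}}{\Pr\{Y=B\}}\longrightarrow\zeta .
\end{equation}
With \eqref{eq:master}, this bounds $F(P)/B$ from below.

For the other direction, fix $B$ and consider $P_t$ as $t\to0$. The occupancy chain has transition matrix $I+tL+O(t^2)$. Under the generator $L$, a slot with $k$ stations sends one of them to a uniform slot at rate $g(k)$, where $g(1)=\epsilon$ and $g(k)=k$ otherwise. Every limit point of the stationary laws is stationary for $L$, which is irreducible.

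For $p=0$ we have $c_0=\epsilon$ and $c_k=1/k!$ for $k\ge1$, so $g(k)c_k=c_{k-1}$. Thus \eqref{eq:product} with $p=0$ satisfies detailed balance for $L$. The same identity shows that the mean of $\sum_xg(\eta_x)$ under this law is $Z_{B-1}/Z_B$. Hence $F(P_t)$ tends to that ratio, and \eqref{eq:lclt} applies again.

\begin{theorem}\label{th:exact}
Fix $\epsilon,p\in(0,1)$ and let $N=B$. Let $\ell_B$ be the infimum of $F(P)/B$ over irreducible doubly stochastic $P$ with all $P(x,x)\ge1-p$. Then
\[
\zeta(\epsilon,p)\le\liminf_{B\to\infty}\ell_B\le\limsup_{B\to\infty}\ell_B\le\zeta(\epsilon,0).
\]
In particular, as $B\to\infty$ and then $p\to0$, the best throughput per slot tends to the root $\theta\in(0,1)$ of $\theta e^{1-\theta}=1-\epsilon$.
\end{theorem}

Expanding \eqref{eq:zeta} gives $\zeta(\epsilon,p)\sim\sqrt{2\epsilon/(1+p)}$ as $\epsilon\to0$.

\section{The Number of Failures until Absorption}

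In this section $\epsilon=0$ and $N=B$, and the initial slots are independent and uniform. Let $W$ be the total number of failures. We assume that $P(x,x)\ge\gamma>0$ for all $x$, and we use Section~\ref{sec:release} with $p=1-\gamma\in(0,1)$.

The role of channel errors is now played by rounds in which the last two stations leave a slot together. Our treatment is inspired by the comparison of sandpiles with activated random walks in \cite{cft} and by the single-site arguments in \cite{st}.

\subsection{Release Counts at Which a Slot Cannot Stop}

Attach an independent uniform label $V_{x,i}\in[0,1]$ to each stack entry. When slot $x$ holds $k\ge2$ stations, we generate its number of releases $X\sim\mathrm{Bin}(k,p)$ sequentially. A fresh coin decides whether $X\ge1$. Suppose that the $j$th release of the round is the $i$th release from $x$ overall. Another release follows in the same round if and only if
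\[
V_{x,i}\le\Pr\{X\ge j+1\mid X\ge j\}.
\]
This threshold is at most $1-\gamma^{k-j}$, because at most $k-j$ Bernoulli trials remain after the $j$th success. For $k=2$ and $j=1$, it equals $p/(1+\gamma)$.

Call an index $i\ge1$ \emph{blocked} at $x$ if $V_{x,i}\le p/(1+\gamma)$ and either $i=1$ or $V_{x,i-1}>1-\gamma^2$. Each $i\ge1$ is blocked with probability at least $\gamma^2p/2$. The index $0$ is never blocked.

We may assume that $\E W<\infty$. The solver then converges almost surely, with final release counts $w_x$. We claim that $w_x$ is not blocked at $x$.

Suppose that $i=w_x$ is blocked. Let the $i$th release be the $j$th of its round, in which $x$ held $k\ge2$ stations. No further release occurs and $x$ ends with one station, so $k-j\le1$. If $j\ge2$, the threshold after release $i-1$ was at most $1-\gamma^{k-j+1}\le1-\gamma^2$. The releases of that round would then have stopped before release $i$. Hence $j=1$ and $k=2$. But then $V_{x,i}$ forces another release, a contradiction.

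\subsection{Revealing the Blocked Indices One Slot at a Time}

For $0\le h\le B$, call $u\in\mathbb Z_{\ge0}^B$ an \emph{$h$-solution} if $\Lambda_x(u)-u_x=1$ for all $x$, and $u_x$ is not blocked for any $x\le h$. The vector $w$ is an $h$-solution for every $h$.

Call a single release from $x$ \emph{$h$-forced} if $x$ holds at least two stations, or if $x\le h$, $x$ is occupied and its current count is blocked. Such a release never takes the counts beyond an $h$-solution $\tilde u$. Indeed, if $u\le\tilde u$ and $u_x=\tilde u_x$, then
\[
\Lambda_x(u)-u_x\le\Lambda_x(\tilde u)-\tilde u_x=1,
\]
and $u_x$ is not blocked if $x\le h$. No release from $x$ is therefore forced.

Starting from $u=0$, perform $h$-forced releases, always at the first eligible slot. This procedure is bounded by $w$, so it stops. At that point every slot holds exactly one station, because $N=B$. The result $u^h$ is thus the least $h$-solution, and
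\[
u^0\le u^1\le\dots\le u^B\le w .
\]

The procedure that produces $u^{h-1}$ does not read the labels of slot $h$. Its count at $h$ is positive whenever $\eta_h(0)\ge2$. This event has probability $1-(2-1/B)(1-1/B)^{B-1}$, which increases with $B$ and equals $1/4$ at $B=2$. Consequently, $u^{h-1}_h$ is blocked with probability at least $\gamma^2p/8$.

When this happens, continue from $u^{h-1}$ by releasing the station in slot $h$. Until a station returns to $h$, each arrival creates a slot with two stations, from which we release one. All these releases are $h$-forced, so they are counted in $u^h$. They use unread stack entries, which are independent of the labels. They therefore trace an excursion of $J$ from $h$, whose mean length is $1/\pi_h$. Summing over $h$ and using the Cauchy--Schwarz inequality, we obtain
\[
p\,\E W=\E|w|\ge\frac{\gamma^2p}8\sum_h\frac1{\pi_h}\ge\frac{\gamma^2pB^2}8 .
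\]

For an upper bound, take the lazy solver with $p=1/(2B)$. Before absorption $H\ge1$, so \eqref{eq:drift} gives $\E[\Delta H\mid\eta]\le-AH/(4B^2)$. By concavity, $\ln(1+H)$ decreases in expectation by at least $A/(8B^2)$ in each round. It starts at no more than $\ln B$ and is nonnegative, while the values of $A$ sum to $W$. This proves the following.

\begin{theorem}\label{th:conv}
Let $\epsilon=0$ and $N=B$, with independent uniform initial slots. Every memoryless solver with $P(x,x)\ge\gamma$ for all $x$ has $\E W\ge\gamma^2B^2/8$, and hence needs at least $\gamma^2B/8$ rounds in expectation. The lazy solver with $p=1/(2B)$ has $\E W\le8B^2\ln B$.
\end{theorem}

\section{Solvers with One Bit of Memory}

Neither lower bound survives the addition of one bit. Consider first the known rule in which a station chooses uniformly until its first success and then keeps its slot forever \cite{fang,dester}. From a start without reservations, it reaches a collision-free schedule, so its failure rate is $\epsilon N$. No protocol in this model can do better.

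This rule also converges cheaply. Let $\epsilon=0$ and $N=B$, and suppose that $n$ stations have no reservation. Each of them succeeds with probability at least $n/(eB)$, and at most $2n$ stations fail. The quantity $\ln(1+n)$ decreases in expectation by at least $n/(2eB)$ per round, so $\E W\le4eB\ln(1+B)$.

Permanent reservations never recover from a state in which two of them conflict. The following one-bit rule does recover. A station whose bit is clear keeps its slot, except that after a failure, with probability $p$, it sets the bit and \emph{probes} the next slot modulo $B$. After a probe it clears the bit. It stays in the new slot if the probe succeeded and goes back otherwise.

To analyze this rule, fix $N\le B$ and $\epsilon\in(0,1)$. The long-run fraction of rounds with a probe is at most $Np$. Observed only in the other rounds, the chain has transition matrix $I+pL'+O(p^2)$. Here $L'$ moves a station to the next slot at a positive rate if that slot is empty, and makes no other moves.

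These moves never decrease the number of occupied slots. If there is a collision, some slot with a collision is followed by zero or more singly occupied slots and then by an empty one. Shifting those single stations forward, and then moving one colliding station, increases the number of occupied slots. All recurrent states of $L'$ are therefore collision-free. As $p\to0$, every limit point of the stationary laws is stationary for $L'$. The failure rate thus tends to $\epsilon N$ from every initial state.

\section{Numerical Results}

Table~\ref{tab} evaluates the bounds at full load. It includes the values $B=8$, $B=16$ and $\epsilon=0.1$ used in \cite{source}. The lower bounds are $F_*/B$, rounded down. The upper bound is the positive root of $\ell^2+\epsilon\ell=2\epsilon$, rounded up; it follows from \eqref{eq:limit} and holds for every $B$.

\begin{table}[h]
\centering
\caption{Long-run fraction of failed transmissions for $N=B$}
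\label{tab}
\begin{tabular}{lcc}
\hline
 & $\epsilon=0.1$ & $\epsilon=0.01$\\
\hline
Any memoryless solver, $B=8$ & $\ge0.235$ & $\ge0.053$\\
Any memoryless solver, $B=16$ & $\ge0.257$ & $\ge0.070$\\
Any memoryless solver, $B\to\infty$ & $\ge0.282$ & $\ge0.095$\\
Lazy solver, $p\to0$ & $\le0.400$ & $\le0.137$\\
One bit of memory, $p\to0$ & $0.100$ & $0.010$\\
\hline
\end{tabular}
\end{table}

For example, with 16 stations, 16 slots and $\epsilon=0.1$, no memoryless solver averages more than $11.9$ successes per round. One bit of memory allows $14.4$.

\section{Conclusion}

We have determined, within a factor of two, how far the failure rate of the solver in \cite{source} can be reduced by changing its choice of slot after a failure. In large networks with rare errors, a loss of order $\sqrt\epsilon$ remains. Removing it requires leaving the class of memoryless solvers, and one bit is enough.

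Two questions remain open. First, we obtain the sharp constant $\sqrt2$ only for doubly stochastic matrices whose diagonal tends to one; for general matrices, the constant lies between $1$ and $\sqrt2$. Second, the convergence bound needs a diagonal bounded away from zero. It is uninformative for the uniform matrix itself, and we do not know whether $\Omega(B^2)$ failures are necessary for every memoryless solver.

\end{document}
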